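# Selecting Mutually $c$-Conjugate Potentials in Multimarginal Optimal Transport: Sharp Dependence on the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stably one mutually $c$-conjugate family of potentials can be chosen as a function of a $K$-marginal cost $c$, in the uniform norm. The normalized conjugate class is known to be $(2^K-1)$-Lipschitz in the cost for the Hausdorff distance. We show that the sharp constant is $2K-1$. Exponential growth is nevertheless unavoidable for every rule that selects one element of the class. On infinite compact metric spaces, a selection with $L_k$-Lipschitz components exists if and only if the increasing rearrangement of $(L_1,\dots,L_K)$ dominates $(1,2,4,\dots,2^{K-1})$. For symmetric costs, no selection with equal components is Lipschitz. Its best modulus of continuity has order $\delta\log(1/\delta)$ for two marginals and $\delta^{\log_2(K/(K-1))}$ for $K\ge3$. The lower bounds use concentration of measure to transfer approximate symmetries from a cost to its potentials.

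**2020 MSC:** 49Q22; 49K40; 54C65.

## 1 Introduction

The dual problem of multimarginal optimal transport is posed over families of potentials $\boldsymbol f=(f_1,\dots,f_K)$ that satisfy
$$
\sum_{k=1}^K f_k(x_k)\le c(\boldsymbol x)\qquad\text{on } X=X_1\times\dots\times X_K. \tag{1}
$$
It suffices to consider *mutually $c$-conjugate* families, in which no value can be raised without violating (1). On compact metric spaces, Cheryala, Alaya and Bouzebda [3] normalize these families at reference points. They obtain a compact class $\mathcal N_c$ that contains a dual maximizer for every choice of marginals. Their analysis of cost perturbations rests on the Hausdorff estimate [3, Theorem 7]
$$
d_H^\infty(\mathcal N_c,\mathcal N_{\widetilde c})\le(2^K-1)\|c-\widetilde c\|_\infty. \tag{2}
$$

This estimate compares two sets, whereas a construction of potentials returns a single family. We therefore ask how regular a *selection* can be, that is, a rule that assigns one mutually conjugate family to each cost. The factor in (2) comes from updating the components in turn, each update inheriting the errors of all earlier ones. Can a different rule avoid this doubling? Can it do so without favoring any marginal? We answer both questions sharply.

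**The class depends linearly on $K$.** The factor $2^K-1$ in (2) can be replaced by $2K-1$. This value is attained as soon as each space has two points (Theorem 1).

**Every selection doubles the error.** Successive minimization gives a selection whose components have Lipschitz constants at most $1,2,4,\dots,2^{K-1}$. On infinite spaces, no Lipschitz selection improves any entry of this ordered list, even at the expense of the other entries (Theorem 2). The best Lipschitz constant of a selection from $\mathcal N_c$ is thus exactly $2^{K-1}$. The lower bound assumes nothing about how the rule is computed.

**Symmetry excludes Lipschitz dependence.** For a symmetric cost, one usually works with a single potential $f_1=\dots=f_K$. The set of conjugate families of this form is $2$-Lipschitz in the cost, but on an infinite space it has no Lipschitz selection. For costs bounded by one, the optimal modulus has the order of
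$$
\psi_K(\delta)=\begin{cases}\delta\log(e/\delta),&K=2,\\ \delta^{\theta_K},&K\ge3,\end{cases}
\qquad \theta_K=\log_2\frac K{K-1} \tag{3}
$$
(Theorem 3). For example, $\theta_3\approx0.585$. It follows that Dress's nonexpansive retraction onto the tight span has no counterpart with a uniform Lipschitz constant for three or more marginals (Corollary 1).

**Organization of the paper.** Section 2 fixes notation, and Section 3 treats the Hausdorff distance. Section 4 develops the tool behind both lower bounds. Sections 5 and 6 apply it to general and symmetric selections. Section 7 discusses earlier work, and Section 8 concludes. Appendix A contains the auxiliary proofs.

## 2 Preliminaries and averaged conjugation

**Notation and setting.** Let $K\ge2$, let $X_1,\dots,X_K$ be nonempty compact metric spaces, and let $c\in\mathcal C(X)$. Families belong to $\prod_k\mathcal C(X_k)$, with the norm $\|\boldsymbol f\|_\infty=\max_k\|f_k\|_\infty$ and the associated Hausdorff distance $d_H^\infty$. We write $r_{(1)}\le\dots\le r_{(K)}$ for the ordered entries of a vector $\boldsymbol r$.

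**Conjugate classes.** A family is *feasible* if it satisfies (1). A *contact tuple* is a point of $X$ where equality holds. The partial transforms
$$
P_c(\boldsymbol f_{\setminus k})(x_k)=\min_{\boldsymbol x_{\setminus k}}\Big\{c(\boldsymbol x)-\sum_{l\ne k}f_l(x_l)\Big\}
$$
are continuous. The class $\mathcal G_c$ consists of the families with $f_k=P_c(\boldsymbol f_{\setminus k})$ for all $k$. Equivalently, $\boldsymbol f$ is feasible and every point of every $X_k$ is the $k$th coordinate of a contact tuple. Such families satisfy
$$
|f_k(x)-f_k(x')|\le\max_{\boldsymbol z_{\setminus k}}|c(x,\boldsymbol z_{\setminus k})-c(x',\boldsymbol z_{\setminus k})|. \tag{4}
$$
For fixed reference points $x_k^\circ\in X_k$, set
$$
\mathcal N_c=\{\boldsymbol f\in\mathcal G_c: f_k(x_k^\circ)=0\text{ for }k<K\}.
$$
A cost is *symmetric* if all $X_k$ coincide and it is invariant under permutations of its arguments. In that case, $\mathcal G_c^{\rm sym}$ is the set of families in $\mathcal G_c$ with equal components.

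**Selections.** A *selection* is a map $\Sigma=(\Sigma_1,\dots,\Sigma_K)$, defined on a set of costs, such that $\Sigma(c)\in\mathcal G_c$. Let $\mathcal U$ be the closed unit ball of $\mathcal C(X)$, and let $\mathcal U^{\rm sym}$ be the set of symmetric costs in $\mathcal U$. A *symmetric selection* is a selection on $\mathcal U^{\rm sym}$ with $\Sigma(c)\in\mathcal G_c^{\rm sym}$.

The next lemma iterates an averaging step used in [4] and [2, Lemma 3.3]. Its proof is in Appendix A.

**Lemma 1 (Averaged conjugation).** *Let $q=(K-1)/K$, let $\boldsymbol h^0$ be feasible, and define*
$$
h_k^{j+1}=q\,h_k^j+\tfrac1K P_c(\boldsymbol h^j_{\setminus k}).
$$
*Then $\boldsymbol h^j$ converges uniformly to some $\boldsymbol f\in\mathcal G_c$, and*
$$
0\le f_k-h_k^j\le q^j\,\|P_c(\boldsymbol h^0_{\setminus k})-h_k^0\|_\infty\qquad(j\ge0).
$$
*If $c$ is symmetric and $\boldsymbol h^0$ has equal components, then $\boldsymbol f\in\mathcal G_c^{\rm sym}$.*

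## 3 Hausdorff stability of the conjugate classes

We first remove the exponential factor from (2). A single contact tuple controls the increase of a potential, so errors need not be followed through successive updates.

**Theorem 1 (Sharp dependence of the normalized class on the cost).** *Let $c,\widetilde c\in\mathcal C(X)$ and $\delta=\|c-\widetilde c\|_\infty$.*

*(i) We have $d_H^\infty(\mathcal G_c,\mathcal G_{\widetilde c})\le2\delta$. For symmetric costs, the same bound holds for the classes $\mathcal G^{\rm sym}$.*

*(ii) We have $d_H^\infty(\mathcal N_c,\mathcal N_{\widetilde c})\le(2K-1)\delta$. If each $X_k$ has at least two points, equality holds for some pair of distinct costs.*

*Proof. Upper bounds.* Fix $\boldsymbol g\in\mathcal G_{\widetilde c}$ and numbers $t_k\ge0$ with sum $\delta$. The family $h_k=g_k-t_k$ is feasible for $c$. Lemma 1 gives $\boldsymbol u\in\mathcal G_c$ with $u_k\ge h_k$. At a contact tuple $\boldsymbol x$ of $\boldsymbol g$ for $\widetilde c$,
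$$
\sum_k(u_k-h_k)(x_k)\le c(\boldsymbol x)-\widetilde c(\boldsymbol x)+\delta\le2\delta.
$$
The terms are nonnegative, and every point occurs in such a tuple. Hence $0\le u_k-h_k\le2\delta$ everywhere. Taking $t_k=\delta/K$, and then exchanging the costs, proves (i).

For (ii), let $\boldsymbol g\in\mathcal N_{\widetilde c}$ and take $t_K=\delta$, with the other $t_k$ zero. Then $u_k(x_k^\circ)\in[0,2\delta]$ for $k<K$. The family
$$
\widehat u_k=u_k-u_k(x_k^\circ)\quad(k<K),\qquad \widehat u_K=u_K+\sum_{k<K}u_k(x_k^\circ)
$$
lies in $\mathcal N_c$. It satisfies $|\widehat u_k-g_k|\le2\delta$ for $k<K$, and $-\delta\le\widehat u_K-g_K\le(2K-1)\delta$. Exchanging the costs gives the bound.

*Sharpness.* Choose continuous functions $v_k:X_k\to[0,1]$ that take both values $0$ and $1$, with $v_k(x_k^\circ)=1$ for $k<K$. Put
$$
s(\boldsymbol x)=\sum_kv_k(x_k),\qquad c=2s-1,\qquad\widetilde c=2(s-1)_+.
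$$
Then $\|c-\widetilde c\|_\infty=1$ and $\boldsymbol 0\in\mathcal N_{\widetilde c}$. Since $c$ is a sum of functions of one variable, each $\boldsymbol f\in\mathcal G_c$ has the form $f_k=2v_k+a_k$ with $\sum_ka_k=-1$. Normalization forces $a_k=-2$ for $k<K$. The only element of $\mathcal N_c$ therefore has $a_K=2K-3$ and $\max f_K=2K-1$. ∎

## 4 Selections and approximate symmetries of the cost

A selection may break ties using the names of the points, so it need not respect any symmetry of the cost. Averaging over relabelings does not repair this, because $\mathcal G_c$ is generally not convex. We show that concentration of measure can replace averaging.

**Assumption 1 (Common moduli on arbitrarily large spaces).** *The functions $\omega_1,\dots,\omega_K:[0,\infty)\to[0,\infty)$ are nondecreasing and tend to zero at zero. For every $n$, there are compact metric spaces $X_1,\dots,X_K$, each with at least $2^n$ points, and a selection $\Sigma$ on $\mathcal U$ or on $\mathcal U^{\rm sym}$, such that*
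$$
\|\Sigma_k(c)-\Sigma_k(\widetilde c)\|_\infty\le\omega_k(\|c-\widetilde c\|_\infty)\qquad(k=1,\dots,K).
$$
*We speak of the symmetric case if these selections are symmetric.*

A single uniformly continuous selection on infinite spaces supplies such moduli. From now on, set $\eta=1/(4K)$.

### 4.1 Transfer of approximate symmetries

For a permutation $\sigma$ of a finite set $W$ and a cost $a$ on $W^K$, write $a^\sigma(\boldsymbol w)=a(\sigma w_1,\dots,\sigma w_K)$.

**Proposition 1 (Conjugate families that inherit approximate symmetries).** *Suppose that Assumption 1 holds. Let $W$ be a nonempty finite set, and let $a:W^K\to[-\eta,0]$ be symmetric. Then there is $\boldsymbol F\in\mathcal G_a$ such that*
$$
\|F_k\circ\sigma-F_k\|_\infty\le\omega_k(\|a^\sigma-a\|_\infty) \tag{5}
$$
*for every $k$ and every permutation $\sigma$ of $W$. In the symmetric case, $\boldsymbol F$ can be taken in $\mathcal G_a^{\rm sym}$.*

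*Proof.* Fix $n$, with spaces and a selection as in Assumption 1. The family $\Sigma(0)$ consists of constants with sum zero. After subtracting it from $\Sigma$, we have $\|\Sigma_k(c)\|_\infty\le\omega_k(1)$ for every $c$ in the domain.

*Step 1: copies of $a$ inside $X$.* Identify $Q=\{0,1\}^n$ with a subset of each $X_k$. Extend the identity of $Q$ to a Lipschitz map $\xi_k:X_k\to[0,1]^n$. If the spaces coincide, make the same choices for all $k$. Put $\rho(p,p')=\|p-p'\|_1/n$. For a map $m:W\to Q$, define
$$
c_m(\boldsymbol x)=\min_{\boldsymbol w\in W^K}\Big\{a(\boldsymbol w)+\frac1K\sum_{k=1}^K\rho\big(\xi_k(x_k),m(w_k)\big)\Big\}. \tag{6}
$$
This cost belongs to $\mathcal U$, and it is symmetric if the spaces coincide. Set $\boldsymbol f^m=\Sigma(c_m)$ and $F_k^m=f_k^m\circ m$. By (4),
$$
|f_k^m(x)-f_k^m(x')|\le\tfrac1K\rho(\xi_k(x),\xi_k(x')). \tag{7}
$$

*Step 2: conjugacy of the restricted family.* Call $m$ *separated* if $\rho(m(w),m(w'))\ge1/4$ whenever $w\ne w'$. We claim that $\boldsymbol F^m\in\mathcal G_a$ for separated $m$. Feasibility follows from $c_m(m(w_1),\dots,m(w_K))\le a(\boldsymbol w)$.

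Fix $k$ and $w\in W$. Take a contact tuple $\boldsymbol x$ of $\boldsymbol f^m$ with $x_k=m(w)$, and a minimizer $\boldsymbol w$ in (6). If $w_k\ne w$, replacing $w_k$ by $w$ raises the first term by at most $\eta$ and lowers the second by at least $\eta$. We may thus assume $w_k=w$. By (7),
$$
a(\boldsymbol w)=\sum_l\Big[f_l^m(x_l)-\tfrac1K\rho\big(\xi_l(x_l),m(w_l)\big)\Big]\le\sum_lF_l^m(w_l).
$$
So $\boldsymbol w$ is a contact tuple of $\boldsymbol F^m$, which proves the claim.

*Step 3: concentration.* View $m$ as a point of $\{0,1\}^{n|W|}$. If $m$ and $m'$ differ in $nD$ bits, then $\|c_m-c_{m'}\|_\infty\le D$. Together with (7), this gives
$$
|F_k^m(w)-F_k^{m'}(w)|\le\omega_k(D)+D.
$$
Let $m$ be uniformly distributed, and put $\varepsilon_n=\max_k\omega_k(n^{-1/4})+n^{-1/4}$. Fix a median of $F_k^m(w)$. Apply Lemma A.1, with $t=n^{3/4}$, to the two sets where $F_k^m(w)$ is at most and at least this median. It follows that $F_k^m(w)$ is within $\varepsilon_n$ of its median with probability at least $1-|W|/\sqrt n$.

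Each $m\circ\sigma$ is also uniformly distributed. Moreover, $m$ is separated with probability tending to one, by the law of large numbers. The number of triples $(k,w,\sigma)$ does not depend on $n$. For large $n$, a union bound therefore provides a separated $m$ with
$$
\|F_k^{m\circ\sigma}-F_k^m\|_\infty\le2\varepsilon_n\qquad\text{for all }k,\sigma. \tag{8}
$$

*Step 4: passage to the limit.* Substituting $(\sigma w_1,\dots,\sigma w_K)$ for $\boldsymbol w$ in (6) shows that $\|c_m-c_{m\circ\sigma}\|_\infty\le\|a^\sigma-a\|_\infty$. Evaluate $f_k^m$ and $f_k^{m\circ\sigma}$ at the same point $m(\sigma w)$ to obtain
$$
|F_k^m(\sigma w)-F_k^{m\circ\sigma}(w)|\le\omega_k(\|a^\sigma-a\|_\infty).
$$
By (8), the family $\boldsymbol F^m\in\mathcal G_a$ satisfies (5) up to an additive error $2\varepsilon_n$. These families are bounded independently of $n$, and $\mathcal G_a$ is a closed subset of a finite-dimensional space. Any cluster point as $n\to\infty$ satisfies (5). In the symmetric case, all the families constructed have equal components. ∎

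### 4.2 Reduction to radial potentials

We apply Proposition 1 on a Hamming space. Exact symmetries make the potentials radial. Moving the origin is an approximate symmetry, and it bounds their first increment.

**Lemma 2 (Radial reduction).** *Suppose that Assumption 1 holds. Let $N\ge1$ and $I=\{0,\dots,KN\}$. Let $B:\{0,\dots,N\}\times I^K\to[0,\eta]$ be such that $B(s,\boldsymbol r)$ is nondecreasing in $s$, symmetric in $\boldsymbol r$, and*
$$
|B(s,\boldsymbol r)-B(s,\boldsymbol r')|\le\delta\qquad\text{whenever }\max_k|r_k-r_k'|\le1.
$$
*Put $b(\boldsymbol r)=B(\min\{r_{(1)}+r_{(2)},N\},\boldsymbol r)$. Then there are functions $g_1,\dots,g_K:I\to\mathbb R$ with the following properties.*

*(a) $\sum_kg_k(r_k)\ge b(\boldsymbol r)$ on $I^K$.*

*(b) For each $k$ and $r\in I$, equality holds in (a) at some $\boldsymbol r$ with $r_k=r$.*

*(c) $g_k(1)-g_k(0)\le\omega_k(\delta)$ for each $k$.*

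*In the symmetric case, the $g_k$ can be taken equal.*

The number $\delta$ places no restriction on how fast $B$ varies in $s$. Both lower bounds exploit this freedom.

*Proof.* Let $W$ be the set of words of length $KN$ over $\mathbb Z/(K+1)\mathbb Z$. Let $d$ be the Hamming distance and $|w|=d(w,0)$. Define
$$
s(\boldsymbol w)=\min\Big\{N,\ \min_{k<l}d(w_k,w_l)\Big\},\qquad
a(\boldsymbol w)=-B\big(s(\boldsymbol w),(|w_1|,\dots,|w_K|)\big),
$$
and take $\boldsymbol F$ from Proposition 1.

The isometries of $W$ that fix $0$ preserve $a$ and act transitively on each sphere about $0$. By (5), we can write $F_k(w)=-g_k(|w|)$. The map $\tau$ that adds one to the first letter preserves $s(\boldsymbol w)$ and changes each $|w_k|$ by at most one. Hence $\|a^\tau-a\|_\infty\le\delta$, and (5) at $w=0$ gives (c).

Among tuples with $|w_k|=r_k$ for all $k$, the triangle inequality gives $s(\boldsymbol w)\le\min\{r_{(1)}+r_{(2)},N\}$. This bound is attained. Indeed, split the positions into $K$ blocks of length $N$. Give $w_k$ exactly $r_k$ nonzero letters, all equal to $k$, with $\min\{r_k,N\}$ of them in block $k$. Two such words differ wherever either is nonzero, so
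$$
d(w_k,w_l)\ge\min\{r_k,N\}+\min\{r_l,N\}\ge\min\{r_k+r_l,N\}.
$$
Thus $b(\boldsymbol r)$ is the maximum of $-a$ over tuples with radii $\boldsymbol r$. Feasibility of $\boldsymbol F$ gives (a), and the radii of its contact tuples give (b). ∎

## 5 Optimal Lipschitz constants of selections

For the lower bound we use a concave function whose slope is unbounded near zero but changes little when its argument doubles. Each potential has a contact tuple at some scale. Ordering these scales forces the same recursion that governs the errors in successive minimization.

**Theorem 2 (The attainable Lipschitz constants).**

*(i) There is a selection on $\mathcal C(X)$ with $\Sigma(c)\in\mathcal N_c$ such that $\Sigma_k$ is $2^{K-k}$-Lipschitz for each $k$.*

*(ii) If Assumption 1 holds with $\omega_k(t)=L_kt$, then*
$$
L_{(j)}\ge2^{j-1}\qquad(j=1,\dots,K). \tag{9}
$$

*Consequently, if all $X_k$ are infinite, a selection on $\mathcal C(X)$ with $L_k$-Lipschitz components exists if and only if (9) holds. The least Lipschitz constant of a selection from $\mathcal N_c$ is then $2^{K-1}$.*

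*Proof. (i) Construction.* Put $f_K(x_K)=c(x_1^\circ,\dots,x_{K-1}^\circ,x_K)$. For $k=K-1,\dots,1$, define
$$
f_k(x_k)=\min_{x_{k+1},\dots,x_K}\Big\{c(x_1^\circ,\dots,x_{k-1}^\circ,x_k,\dots,x_K)-\sum_{l>k}f_l(x_l)\Big\}.
$$
The slack
$$
S_k=c(x_1^\circ,\dots,x_{k-1}^\circ,x_k,\dots,x_K)-\sum_{l\ge k}f_l(x_l)
$$
has minimum zero for each fixed $x_k$. Hence $f_k(x_k^\circ)=\min S_{k+1}=0$ for $k<K$. The inequality $S_1\ge0$ is feasibility, and the zeros of $S_k$ give contact tuples through every point of $X_k$. Thus $\boldsymbol f\in\mathcal N_c$. The Lipschitz constants $\Lambda_k$ of the maps $c\mapsto f_k$ satisfy $\Lambda_k\le1+\sum_{l>k}\Lambda_l$, so $\Lambda_k\le2^{K-k}$.

*(ii) Step 1: choice of the cost.* Fix $0<\varepsilon<1/2$. For an integer $N\ge2$, let $\chi(0)=0$ and
$$
\chi(t)=\varepsilon t\log(eN/t)\quad(0<t\le N),\qquad\chi(t)=\varepsilon N\quad(t\ge N).
$$
Choose $N$ so large that $\chi(2)>\sum_kL_k$. We have $\chi'(t)=\varepsilon(\log(N/t))_+$. For $0<y\le N$ and $y\le t\le2y$, this is at least $\varepsilon\log(N/(2y))\ge\chi(y)/y-2\varepsilon$. Therefore
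$$
\chi(y+r)-\chi(y)\ge r\Big(\frac{\chi(y)}y-2\varepsilon\Big)\qquad(0\le r\le y). \tag{10}
$$

Apply Lemma 2 to $B(s,\boldsymbol r)=\delta\,(\min\{r_{(1)},N\}+\chi(s))$ with $\delta=\eta/(2N)$, and divide all functions by $\delta$. We obtain $g_1,\dots,g_K$ that satisfy (a) and (b) for
$$
b(\boldsymbol r)=\min\{r_{(1)},N\}+\chi(r_{(1)}+r_{(2)}),
$$
together with $g_k(1)-g_k(0)\le L_k$.

By (a) and (b), $g_k(r_k)=\max_{\boldsymbol r_{\setminus k}}\{b(\boldsymbol r)-\sum_{l\ne k}g_l(r_l)\}$. Since $b$ is nondecreasing in each variable, so is $g_k$. Put
$$
G_k=g_k-g_k(0)\ge0,\qquad\gamma=\sum_kg_k(0).
$$
At $(1,\dots,1)$, property (a) gives $\gamma+\sum_kL_k\ge\chi(2)$. Thus $\gamma>0$.

*Step 2: one scale for each component.* For each $k$, take an equality tuple $\boldsymbol r$ with $r_k=0$, and let $y_k=\min\{N,\min_{l\ne k}r_l\}$. Then $b(\boldsymbol r)=\chi(y_k)$. Lowering the other coordinates to $y_k$ leaves $b$ unchanged and does not increase $\sum_lg_l(r_l)$. By (a), equality persists:
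$$
\gamma+\sum_{l\ne k}G_l(y_k)=\chi(y_k). \tag{11}
$$
Since $\gamma>0$, we have $y_k\ge1$.

Now raise the $k$th coordinate to an integer $r\le y_k$. Subtracting (11) from (a) and using (10), we get
$$
G_k(r)\ge r+\chi(y_k+r)-\chi(y_k)\ge r\beta_k,\qquad \beta_k:=1-2\varepsilon+\frac{\chi(y_k)}{y_k}. \tag{12}
$$
In particular, $L_k\ge G_k(1)\ge\beta_k$.

*Step 3: the doubling recursion.* Relabel the components so that $y_1\ge\dots\ge y_K$. For $l<k$, inequality (12) applies to $G_l$ at $r=y_k$. Then (11) gives $\chi(y_k)\ge y_k\sum_{l<k}\beta_l$, that is,
$$
\beta_k\ge1-2\varepsilon+\sum_{l<k}\beta_l.
$$
By induction, $L_k\ge\beta_k\ge(1-2\varepsilon)2^{k-1}$ in this labeling. Hence $L_{(j)}\ge(1-2\varepsilon)2^{j-1}$ for every $j$. Letting $\varepsilon\to0$ proves (9).

The final assertions follow from (ii) and from (i), applied with any ordering of the factors. ∎

**Remark 1 (Finite spaces and regular costs).** By (ii), for each $L<2^{K-1}$ there is no $L$-Lipschitz selection on sufficiently large finite spaces. On infinite spaces, (9) also holds for selections defined only on the $1$-Lipschitz costs in $\mathcal U$. Indeed, for each $n$, the proof of Proposition 1 uses only the zero cost and the finitely many Lipschitz costs $c_m$. For small $t>0$, the selection $c\mapsto\Sigma(tc)/t$ is defined at all of them and obeys the same Lipschitz bounds.

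## 6 Symmetric selections and the sharp Hölder exponent

### 6.1 The optimal modulus of continuity

The function $\psi_K$ in (3), with $\psi_K(0)=0$, is increasing on $[0,1]$ and satisfies $t\le\psi_K(t)\le1$ there. The exponent $\theta_K$ enters the lower bound through the following inequality, proved in Appendix A.

**Lemma 3 (A midpoint inequality).** *If $0\le t_1\le\dots\le t_K\le1$, then*
$$
\frac1K\sum_{k=1}^K\big(\psi_K(t_k)-t_k\big)\ge\psi_K\Big(\frac{t_1+t_2}2\Big)-t_K.
$$

**Theorem 3 (Sharp modulus for symmetric selections).**

*(i) On every nonempty compact metric space there is a symmetric selection such that*
$$
\|\Sigma(c)-\Sigma(\widetilde c)\|_\infty\le4\psi_K(\delta)\qquad\text{whenever }\|c-\widetilde c\|_\infty\le\delta\le1.
$$

*(ii) If Assumption 1 holds in the symmetric case with $\omega_k=\omega$, then*
$$
\omega(\delta)\ge\frac{\psi_K(\delta)-2\delta}{4K^2}\qquad(0<\delta\le1).
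$$

*In particular, no symmetric selection on an infinite compact metric space is Lipschitz. For $K\ge3$, the best Hölder exponent is exactly $\log_2(K/(K-1))$.*

*Proof. (i) Upper bound.* Let $\Sigma(c)$ be the limit in Lemma 1, starting from $h_k^0=-1/K$. This family is feasible for every $c\in\mathcal U$, and $0\le\Sigma_k(c)-h_k^j\le2q^j$.

Let $\delta>0$, and let $\Delta_j$ be the distance between the $j$th iterates for $c$ and $\widetilde c$. Then $\Delta_0=0$ and
$$
\Delta_{j+1}\le q\Delta_j+\frac{\delta+(K-1)\Delta_j}K=2q\Delta_j+\frac\delta K,
\qquad
\|\Sigma(c)-\Sigma(\widetilde c)\|_\infty\le\Delta_j+2q^j.
$$
Take $j=\lceil\log_2(1/\delta)\rceil$. Since $q=2^{-\theta_K}$, we have $q^j\le\delta^{\theta_K}$ and $2^j\delta\le2$. For $K\ge3$, the recursion gives
$$
\Delta_j\le\frac{\delta(2q)^j}{K-2}\le2\delta^{\theta_K},
$$
and the bound follows. For $K=2$, it gives $\Delta_j\le j\delta/2$, and $\delta(j/2+2)\le4\psi_2(\delta)$.

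*(ii) Lower bound.* For $N\ge2$, apply Lemma 2 to
$$
B(s,\boldsymbol r)=\eta\Big(\psi_K(s/N)-\frac{2r_{(K)}}N\Big)_+,
$$
whose increments in $\boldsymbol r$ are bounded by $2\eta/N$. We obtain a single function $g=g_1=\dots=g_K$, which we now identify. Define
$$
\varphi(r)=\frac\eta K\Big(\psi_K(2r/N)-\frac{2r}N\Big)\quad(2r\le N),\qquad\varphi(r)=0\quad(2r>N).
$$
Then $\varphi\ge0$ and $b(r,\dots,r)=K\varphi(r)$, so (a) gives $g\ge\varphi$.

We also have $\sum_k\varphi(r_k)\ge b(\boldsymbol r)$ on $I^K$. If $2r_{(K)}>N$, the right side is zero. Otherwise, this follows from Lemma 3 with $t_k=2r_{(k)}/N$. At every equality tuple for $g$, we therefore have
$$
b(\boldsymbol r)=\sum_kg(r_k)\ge\sum_k\varphi(r_k)\ge b(\boldsymbol r).
$$
By (b), it follows that $g=\varphi$. Property (c) now reads
$$
\omega(2\eta/N)\ge\varphi(1)-\varphi(0)=\frac{\psi_K(2/N)-2/N}{4K^2}.
$$
Given $0<\delta\le1$, choose $N=\lfloor2/\delta\rfloor$. Then $\delta\le2/N\le2\delta$ and $2\eta/N\le\delta$, which proves (ii). The last assertions follow because $\psi_K(\delta)/\delta\to\infty$ as $\delta\to0$. ∎

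**Remark 2 (Rules that favor no marginal).** Suppose that the spaces coincide. A selection on $\mathcal U$ that commutes with permutations of the marginals has equal components at symmetric costs, so the lower bound applies to it. The construction in (i) is such a selection, and its estimate holds on all of $\mathcal U$. On infinite spaces, $\psi_K$ is thus also the optimal order for these rules.

### 6.2 Consequences for a fixed cost

A *conjugation rule* for a cost $c$ sends each feasible family $\boldsymbol h$ to some $\boldsymbol u\in\mathcal G_c$ with $u_k\ge h_k$ for all $k$. The sweep of [3, Lemma 6] is an example. A *symmetric conjugation rule*, for a symmetric cost, does the same within the families with equal components. For $K=2$, averaged conjugation is nonexpansive in $\boldsymbol h$, as Dress observed for tight spans [4]. With more marginals, no rule has a comparable bound.

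**Corollary 1 (Sensitivity to the initial family).** *Let $K\ge3$.*

*(i) For every $L<2^{K-2}$, some cost on finite spaces has no $L$-Lipschitz conjugation rule.*

*(ii) For every $L<\infty$, some symmetric cost on a finite space has no $L$-Lipschitz symmetric conjugation rule.*

*Proof.* We encode a varying $(K-1)$-marginal cost in the initial family. Let $Y$ be finite, and introduce two new points $z_{\boldsymbol y},z'_{\boldsymbol y}$ for each $\boldsymbol y\in Y^{K-1}$. Call the $K$-tuples $(\boldsymbol y,z_{\boldsymbol y})$ and $(z'_{\boldsymbol y},\dots,z'_{\boldsymbol y},z_{\boldsymbol y})$ *special*.

For (i), let $X_K$ consist of the points $z_{\boldsymbol y}$, and let each other factor consist of $Y$ and the points $z'_{\boldsymbol y}$. For (ii), let every factor contain all these points, and declare all rearrangements of special tuples special. In both cases, set $c=0$ on special tuples and $c=K^2$ elsewhere.

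Let $a:Y^{K-1}\to[-1,1]$, symmetric in case (ii). On its domain, let each component of $\boldsymbol h^a$ equal $-1$ on $Y$, $-a(\boldsymbol y)$ at $z_{\boldsymbol y}$, and $a(\boldsymbol y)/(K-1)$ at $z'_{\boldsymbol y}$. This family is feasible for $c$ and is $1$-Lipschitz in $a$. Let $\boldsymbol u$ be its image under a rule.

The special tuples of the second kind are contact tuples of $\boldsymbol h^a$, so $\boldsymbol u=\boldsymbol h^a$ outside $Y$. Feasibility at the tuples of the first kind then says that $\sum_{k<K}u_k(y_k)\le a(\boldsymbol y)$. Since $u_k\ge-1$, all values of $\boldsymbol u$ are at most $K-1$. Hence every contact tuple of $\boldsymbol u$ is special, and $(u_k|_Y)_{k<K}\in\mathcal G_a$.

If an $L$-Lipschitz rule existed for every $Y$, Assumption 1 would hold for $K-1$ marginals with $\omega_k(t)=Lt$. This contradicts Theorem 2 in case (i). In case (ii), the selections are symmetric, and it contradicts Theorem 3. ∎

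## 7 Related works

**Conjugation and stability of the class.** Griessler [6] uses successive partial transforms to construct splitting potentials. Cheryala, Alaya and Bouzebda [3] develop the one-pass construction and prove (2). The upper bound in Theorem 2 is their doubling estimate, arranged so that normalization adds no error. Buttazzo, Champion and De Pascale [2] use the averaging step of Lemma 1 to obtain symmetric conjugate potentials. The main contribution here is that no selection improves on the Lipschitz constants of the first construction, and no symmetric selection improves on the order of continuity of the second.

**Tight spans.** For $K=2$ and $c=-d$, with $d$ a metric, the symmetric conjugate potentials are the negatives of the points of the tight span. Lemma 1 then reduces to the iteration of Dress [4]; see also [8, Proposition 3.1]. The comparison used in Theorem 1 has a two-variable precedent in the proof of [8, Proposition 3.5]. Lang, Pavón and Züst [9] prove that tight spans are $2$-Lipschitz in Gromov–Hausdorff distance, with an optimal constant. Their result compares whole spaces and does not address selections.

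**Lipschitz selections and concentration.** For convex-valued maps, Fefferman and Shvartsman [5] prove a finiteness principle for Lipschitz selections when the values have bounded dimension. Obstructions in infinite dimensions go back to Lindenstrauss [10] and to Przesławski and Yost [12]. Those arguments rely on averaging and hence on convexity. The principle that concentration of measure produces fixed points is due to Gromov and Milman [7]. Proposition 1 adapts it to conjugate families, where the contact tuples must also be preserved.

**Optimal potentials.** Peyré, Poon and Tron [11] prove local differentiability of two-marginal optimal potentials with respect to the cost in a smooth setting. The selections studied here need not be optimal for prescribed marginals. Our lower bounds apply in particular to selections of conjugate optimizers, but our upper bounds make no claim about optimality.

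## 8 Conclusion

The normalized conjugate class has sharp Hausdorff–Lipschitz constant $2K-1$, while on infinite spaces its best selection has constant $2^{K-1}$. A selection that treats all marginals alike cannot be Lipschitz on such spaces. Its optimal modulus has order $\psi_K$ and is attained by averaging.

The lower bounds use large spaces, and we have not determined the optimal constants for a prescribed number of points. For $K\ge3$, our examples are not built from sums of pair interactions, and better selections may exist within that class of costs. The sharp constants and exponents for the fixed-cost rules of Section 6.2 also remain open.

## A Appendix

### A.1 Proofs of the auxiliary lemmas

**Proof of Lemma 1.** Suppose that $\boldsymbol h^j$ is feasible, and put $p_k^j=P_c(\boldsymbol h^j_{\setminus k})$. Then $p_k^j\ge h_k^j$, and replacing only the $k$th component by $p_k^j$ preserves feasibility. The average of these $K$ families is $\boldsymbol h^{j+1}$. The iterates are therefore feasible and nondecreasing, and $p_k^j$ is nonincreasing in $j$. Hence
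$$
0\le p_k^{j+1}-h_k^{j+1}\le p_k^j-h_k^{j+1}=q\,(p_k^j-h_k^j).
$$
So the iterates converge uniformly to a feasible family $\boldsymbol f$, and
$$
h_k^j\le f_k\le P_c(\boldsymbol f_{\setminus k})\le p_k^j\le h_k^j+q^j\|p_k^0-h_k^0\|_\infty.
$$
This gives the error bound and, as $j\to\infty$, mutual conjugacy. For a symmetric cost, each step preserves equality of the components. ∎

**Proof of Lemma 3.** Write $t_1=x(1-v)$ and $t_2=x(1+v)$, with $x,v\in[0,1]$.

Let $K\ge3$ and $\theta=\theta_K\in(0,1)$. The function $v\mapsto(1-v)^\theta+(K-1)(1+v)^\theta$ is concave. It equals $K$ at $v=0$, and also at $v=1$ because $(K-1)2^\theta=K$. Therefore
$$
\sum_kt_k^\theta\ge t_1^\theta+(K-1)t_2^\theta\ge Kx^\theta.
$$
Together with $\sum_kt_k\le Kt_K$, this proves the claim.

For $K=2$, the left side of the claimed inequality equals
$$
\psi_2(x)-x-\frac x2\big[(1-v)\log(1-v)+(1+v)\log(1+v)\big],
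$$
where $0\log0=0$. The bracket is at most $(1+v)v\le2v$. The expression is thus at least $\psi_2(x)-x(1+v)=\psi_2(x)-t_2$. ∎

### A.2 Supporting results

**Lemma A.1 (Concentration on the discrete cube).** *Give $\{0,1\}^M$ the uniform probability measure, and let $A$ have measure at least $1/2$. For $t>0$, the set of points at Hamming distance at least $t$ from $A$ has measure at most $M/(2t^2)$.*

*Proof.* The distance $Z$ to $A$ changes by at most one when a bit is flipped. Every function with this property has variance at most $M/4$, by the Efron–Stein inequality [1, Corollary 3.2]. With an independent copy $Z'$,
$$
\frac M4\ge\frac12\,\mathbb E(Z-Z')^2\ge t^2\,\mathbb P(Z=0)\,\mathbb P(Z\ge t)\ge\frac{t^2}2\,\mathbb P(Z\ge t).\qquad∎
$$

## References

1. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
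2. G. Buttazzo, T. Champion and L. De Pascale. Continuity and estimates for multimarginal optimal transportation problems with singular costs. *Appl. Math. Optim.* 78 (2018). arXiv:1608.08780.
3. Y. Cheryala, M. Z. Alaya and S. Bouzebda. Mutually $c$-conjugate potentials in multimarginal optimal transport: dual representation and stability. arXiv:2601.17171, version of November 16, 2026.
4. A. W. M. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups: a note on combinatorial properties of metric spaces. *Adv. Math.* 53 (1984), 321–402.
5. C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections: long version. arXiv:1708.00811.
6. C. Griessler. $c$-cyclical monotonicity as a sufficient criterion for optimality in the multimarginal Monge–Kantorovich problem. *Proc. Amer. Math. Soc.* 146 (2018).
7. M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105 (1983), 843–854.
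8. U. Lang. Injective hulls of certain discrete metric spaces and groups. *J. Topol. Anal.* 5 (2013). arXiv:1107.5971.
9. U. Lang, M. Pavón and R. Züst. Metric stability of trees and tight spans. *Arch. Math.* 101 (2013). arXiv:1303.6826.
10. J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.* 11 (1964), 263–287.
11. G. Peyré, C. Poon and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.
12. K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Math. J.* 36 (1989), 113–134.
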